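# Symmetry, Moments and the Stereographic Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stereographic Bouncy Particle Sampler (SBPS) is known to be uniformly ergodic for $d$-dimensional Student targets with more than $d-1/2$ degrees of freedom. We ask what the symmetry of a target costs this sampler. Consider a centred elliptical target with regularly varying tails of index $\nu$, whose symmetry group has generic orbits of dimension $m\ge1$. We prove that SBPS is uniformly ergodic if and only if the target has a finite $m$-th moment. The exact threshold for Student targets is therefore $\nu>m$, and exact preconditioning makes it as large as possible. A second transition occurs at $\nu=m+1$: below it, the number of bounces spent after a distant start grows like an explicit power of the starting distance.

*MSC2020:* 60J25, 65C05. *Keywords:* piecewise deterministic Markov processes, stereographic projection, uniform ergodicity, heavy tails, angular momentum.

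## 1. Introduction

Markov chain Monte Carlo methods built from local moves return slowly from the tails of a heavy-tailed distribution. Random-walk Metropolis, for example, is not geometrically ergodic for such targets (Jarner and Hansen, 2000). Yang, Łatuszyński and Roberts (2024), cited below as YLR, address this by mapping $\mathbb R^d$ to a sphere, where the whole tail becomes a neighbourhood of the North Pole.

One of their algorithms, SBPS, runs the Bouncy Particle Sampler (BPS) of Bouchard-Côté, Vollmer and Doucet (2018) along great circles. YLR prove that it is uniformly ergodic for Student targets with $\nu>d-1/2$ degrees of freedom. From a one-dimensional calculation they conjecture that $\nu>d-1$ suffices. Bell, Łatuszyński and Roberts (2024) make the ergodicity uniform over compact sets of preconditioners, and adapt the preconditioner so that the target looks spherical.

These conditions involve only the radial decay of the target. But a rotational symmetry gives the sampler a conserved angular momentum, which is why BPS needs refreshment on a spherical Gaussian. Near the pole, refreshments are very rare compared with bounces. How much does a given amount of symmetry then cost?

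For elliptical targets the answer is one moment for each dimension of symmetry. If the scale matrix has $k$ distinct eigenvalues, the rotations preserving the target have generic orbits of dimension
$$m=d-k .$$
We prove the following.

1. For $m\ge1$ and regularly varying tails, SBPS is uniformly ergodic if and only if $\mathbb E_\pi|X|^m<\infty$. This includes the boundary case $\nu=m$. See Theorem 2.1.
2. From a distant point $x$, the sampler makes $|x|^{\chi+o(1)}$ bounces before its first refreshment, where $\chi=\min\{1,(m+1-\nu)_+\}$. See Theorem 2.2.
3. For $m=0$ the obstruction is explosion instead. It occurs when $\nu<1$, but not for Cauchy tails. See Proposition 2.1.

The threshold has a short explanation. At distance $r$ from the pole the transformed density behaves like $r^{\nu-d}$. A particle that starts very near the pole has almost no angular momentum, so it explores a section of dimension $k$ rather than $d$. On that section, $r^{\nu-d}$ is integrable exactly when $\nu>m$. Most of the proof consists of showing that the bounces do explore the section, and that the smaller invariant sections inside it do not trap the particle.

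Recent work reaches heavier tails by changing the algorithm. Grazzi et al. (2026) alter the projection, Brešar and Mijatović (2026) map to a ball, and Mijatović and Niraj (2026) temper the velocity of BPS. Milinanni, Farghly and Yang (2026) bound mixing times of the Metropolis-type stereographic samplers. For SBPS itself, we know of no published improvement on $\nu>d-1/2$ and no proved necessary condition.

Section 2 states the results, Section 3 states the estimates near the pole on which they rest, and Section 4 lists open questions. The proofs are in the supplement.

## 2. SBPS: Elliptical Targets

### 2.1. The sampler and assumptions on $\pi$

Fix $d\ge2$, a radius $R>0$ and a refreshment rate $\lambda>0$. Let $N$ be the North Pole of $\mathbb S^d$. A point $z\ne N$ corresponds to $x=Rz_{1:d}/(1-z_{d+1})$, and the target becomes $\pi_S(z)\propto\pi(x)(R^2+|x|^2)^d$.

A state is a pair $\xi=(z,v)$, with $v$ a unit tangent vector at $z$. The particle follows great circles at unit speed. At rate $(-v\cdot\nabla\log\pi_S)_+$ it *bounces*: $v$ is reflected in the hyperplane orthogonal to the spherical gradient. At rate $\lambda$ it is *refreshed*: $v$ is redrawn uniformly. Let $\mu$ be the law under which $z\sim\pi_S$ and $v$ is uniform, and let $T$ be the first refreshment time.

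The process is defined until the time $\zeta$ at which it reaches $N$. Let $P_t$ be its semigroup, killed at $\zeta$, and let $E$ be the absorbing set of states from which $\zeta=\infty$ almost surely. The invariance calculation of YLR (Proposition 2.2) holds with or without refreshment. Applying it with $\pi_S$ smoothed in a shrinking cap gives $\mu P_t\le\mu$, so $\mu$ is invariant whenever $\mu(E)=1$. We call SBPS *uniformly ergodic* if
$$\mu(E)=1\qquad\text{and}\qquad\sup_{\xi\in E}\|P_t(\xi,\cdot)-\mu\|_{\rm TV}\to0 .$$

Throughout, $\pi$ is a positive $C^2$ density satisfying
$$\pi(x)=\exp\{-\psi(\tfrac12\log x\cdot Ax)\}\quad(x\ne0),\qquad \psi'(t)\to d+\nu,\quad\psi''(t)\to0\quad(t\to\infty).\tag{1}$$
Here $A=\Sigma^{-1}$ is positive definite with $k$ distinct eigenvalues, and $m=d-k$. The centred Student distribution with $\nu$ degrees of freedom satisfies (1). We assume $0<\nu<d$, since YLR's Theorem 2.2 covers $\nu\ge d$.

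### 2.2. Uniform ergodicity

**Theorem 2.1.** *Let $m\ge1$. Then $\mu(E)=1$, and SBPS is uniformly ergodic if and only if*
$$\mathbb E_\pi|X|^m<\infty .$$
*If this moment is infinite, then $\operatorname{ess\,sup}_\xi\|P_t(\xi,\cdot)-\mu\|_{\rm TV}=1$ for every $t$.*

*Proof.* See S1.5.

**Example 2.1.** For centred Student targets the thresholds are as follows.

| Scale matrix | $k$ | Uniformly ergodic iff | $d=100$ |
|---|---|---|---|
| Spherical | $1$ | $\nu>d-1$ | $\nu>99$ |
| Equal nonzero correlations, $d\ge3$ | $2$ | $\nu>d-2$ | $\nu>98$ |
| Identity plus five distinct spikes, $d\ge7$ | $6$ | $\nu>d-6$ | $\nu>94$ |
| Generic symmetric circulant, $d\ge3$ | $\lfloor d/2\rfloor+1$ | $\nu>\lceil d/2\rceil-1$ | $\nu>49$ |

**Example 2.2.** If $m\ge1$ and $\pi(x)\propto(1+x\cdot Ax)^{-(d+m)/2}\log^{-a}(e+x\cdot Ax)$, then SBPS is uniformly ergodic exactly when $a>1$.

**Remark 2.1.** A linear preconditioner $x=Sx'$ replaces $\Sigma$ by $S^{-1}\Sigma S^{-\top}$. Exact preconditioning gives $k=1$, which is the worst case. It can therefore destroy uniform ergodicity.

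### 2.3. The number of bounces

Uniform ergodicity is measured in the time of the process, whereas computing effort is measured in events.

**Theorem 2.2.** *Let $m\ge1$. Start SBPS from $\mu$ conditioned on $|X_0|>a$, and let $\mathcal N$ be the number of bounces before $T$. As $a\to\infty$,*
$$\frac{\log(1+\mathcal N)}{\log|X_0|}\longrightarrow\chi:=\min\{1,(m+1-\nu)_+\}\qquad\text{in probability.}$$

*Proof.* See S1.6.

**Remark 2.2.** For $m<\nu<m+1$ the sampler is uniformly ergodic but has polynomial cost. For spherical targets this range is $d-1<\nu<d$. It contains the whole interval on which YLR's guarantee for SBPS improves on their guarantee for the stereographic Metropolis sampler.

### 2.4. Targets without continuous symmetry

The same tools treat the remaining case.

**Proposition 2.1.** *Let $m=0$.*

1. *If $|x|^{d+1}\pi(x)$ is bounded, SBPS is uniformly ergodic.*
2. *If $\nu<1$, then $\mathbb P_\xi(\zeta<\infty)\ge1/2$ for every state sufficiently close to $N$.*

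*Proof.* See S1.7.

**Corollary 2.1.** *For $d\ge2$, YLR's conjectured condition $\nu>d-1$ is sufficient for every centred Student target. It is necessary if and only if $\Sigma$ is a multiple of the identity.*

*Proof.* Combine Theorem 2.1 and Proposition 2.1 with YLR's result for $\nu\ge d$. ∎

## 3. SBPS: Behaviour near the North Pole

### 3.1. The flat limit

Use the coordinates
$$z=(\theta\sin r,\cos r),\qquad v=(\theta\cdot u)\,\partial_rz+(u-(\theta\cdot u)\theta,\,0),$$
where $\omega=(\theta,u)\in K:=\mathbb S^{d-1}\times\mathbb S^{d-1}$. Then $|x|=R\cot(r/2)$ and $\dot r=\theta\cdot u$. Up to a constant,
$$-\log\pi_S=\psi\big(\log(R\cot\tfrac r2)+\tfrac12\log\theta\cdot A\theta\big)+d\log(1-\cos r).$$

Put $p=d+\nu$ and $\alpha=d-\nu>0$. The *flat process* is the Euclidean BPS without refreshment, with position $y=r\theta$, velocity $u$ and potential
$$U(y)=\tfrac p2\log(y\cdot Ay)-\nu\log|y|^2,\qquad y\cdot\nabla U=\alpha .\tag{2}$$
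Assumption (1) gives the following fact.

**(FL)** *In the variables $(\log r,\omega)$ and the clock $dt/r$, the vector field, signed bounce rate and reflection map of SBPS converge in $C^1$, as $r\to0$, to those of the flat process.*

The flat process preserves every $A$-invariant subspace. Consider such a subspace $\mathbb R^j$, $j\ge2$, on which $A$ is diagonal with distinct entries.

- A state $(y,u)$, or its line, is *regular* if $y\wedge u\neq0$ and $(y_i,u_i)\ne(0,0)$ for all $i\le j$.
- A *path* is a finite sequence of flights of positive duration along regular lines, separated by reflections at points where $u\cdot\nabla U>0$.
- We write $\xi\Rightarrow\xi'$ if some path from $\xi$ ends at $\xi'$, and the map from durations to end state is a submersion there.

**Lemma 3.1.** *For all regular states $\xi,\xi'$ of $\mathbb R^j$, we have $\xi\Rightarrow\xi'$.*

*Proof.* See S1.1.

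In the clock $dt/r$, the angle $\omega$ of the flat process is a Markov process on $K$. Let $\mathcal L_0$ be its generator, and put $\mathcal L_s=\mathcal L_0+s\,\theta\cdot u$. The flat generator maps $r^sf(\omega)$ to $r^{s-1}\mathcal L_sf$. Superscripts $(i)$ will denote components in the $i$-th eigenspace of $A$, whose dimension is $d_i$. Define
$$K_0=\{\omega\in K:\ \theta^{(i)}\wedge u^{(i)}=0\text{ for all }i\}.$$

**Lemma 3.2.** *For every sufficiently small $s>0$ there is $f\in C^1(K)$ with $\mathcal L_sf>0$ on $K_0$.*

*Proof.* See S1.2.

Lyapunov functions of the form $r^sf$ are familiar from random linear systems (Baxendale and Stroock, 1988). Here $f$ is allowed to change sign.

### 3.2. Levels of angular momentum

In this subsection $m\ge1$. Define
$$L_i=|z^{(i)}\wedge v^{(i)}|=\sin r\,|\theta^{(i)}\wedge u^{(i)}|,\qquad L=(L_1,\dots,L_k).$$
Geodesic motion preserves $z\wedge v$, and a bounce adds a multiple of $z^{(i)}$ to $v^{(i)}$. Hence $L$ is constant between refreshments, and $r\ge|L|$. If $L\ne0$ before a refreshment, then $L\ne0$ almost surely after it. Thus $\{L\ne0\}\subset E$ and $\mu(E)=1$.

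The dynamics commute with $\Gamma=\prod_iO(d_i)$, so we may identify states in the same orbit. Put
$$\bar\theta_i=|\theta^{(i)}|,\qquad \bar u_i=\theta^{(i)}\cdot u^{(i)}/\bar\theta_i,\qquad e=\bar u/|\bar u|,\qquad W=1-|\bar u|^2=\sum_i\frac{L_i^2}{\bar\theta_i^2\sin^2r}.$$
Outside a null set, $(r,\bar\theta,e,L)$ determines the orbit. The $m$ components of a uniform $u$ orthogonal to all the $\theta^{(i)}$ have density proportional to $(1-W)^{(k-2)/2}$. Polar coordinates in each eigenspace therefore give
$$\mu=c\int\mu_L\prod_{d_i\ge2}L_i^{d_i-2}\,dL_i,\qquad \mu_L=\pi_S\,\sin^{k-1}r\,(1-W)^{(k-2)/2}\,\mathbf 1_{W<1}\,dr\,d\bar\theta\,de .\tag{3}$$
Since $L$ is conserved, $\mu_L$ is invariant for the process without refreshment for almost every $L$. We use only such levels, with $0<|L|\le1/2$.

Let $w(\rho)$ be $\rho^k$ times the value of $\pi_S$ at $r=\rho$ on a fixed meridian. It is regularly varying at $0$ with index
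$$\kappa=\nu-m .$$
The shell $S_\rho=\{\rho\le r<2\rho\}$ has $\mu(S_\rho)\asymp\rho^mw(\rho)$. Hence
$$\mathbb E_\pi|X|^m<\infty\iff Z(0)<\infty,\qquad\text{where}\quad Z(\varepsilon)=\int_\varepsilon^1w(\rho)\,\frac{d\rho}\rho .\tag{4}$$

For a $\Gamma$-invariant function $0\le g\le1$ of position, write $\langle g\rangle_\rho=\mu(g\mid S_\rho)$. Uniformly in $L$ and $\rho\le1/2$,
$$\mu_L(g\mathbf 1_{S_\rho})\le Cw(\rho)\langle g\rangle_\rho^{1/2},\qquad\mu_L(r\ge1)\le C.\tag{5}$$
For $k\ge2$ this is immediate from (3). For $k=1$, the factor $(1-W)^{-1/2}$ is at most $C\rho^{1/2}(r-\arcsin|L|)^{-1/2}$ on $S_\rho$, and its integral over all $r$ is bounded. These two facts give (5).

We need two kinds of subsets of a shell. The *typical* states are
$$S^\eta_\rho=\{\xi\in S_\rho:\ \theta\cdot u\ge-1+\eta,\ \min_i|u^{(i)}|\ge\eta\}.$$
Next fix a small closed ball $\mathcal B$ of regular angular states of $\mathbb R^k$ whose coordinates are all positive. When $k=1$, take $\mathcal B=\{(1,1)\}$. The *box* at scale $\rho$ is
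$$B_\rho=\{\xi\in S_\rho:(\bar\theta,e)\in\mathcal B\}.$$
On a level with $|L|/\rho$ small enough, $W\le1/2$ throughout $B_\rho$. Then $\mu_L(B_\rho)\asymp w(\rho)$, and $B_\rho\subset S^\eta_\rho$ for all small $\eta$.

Let $Q$ be the kernel obtained by running SBPS without refreshment until the first ring of a clock of rate $b=\lambda+1/r$. This rate is bounded on each level, and $Q$ preserves $\tilde\mu_L=b\,\mu_L$. Let $\gamma_\rho$ be $\tilde\mu_L$ conditioned on $B_\rho$.

**Lemma 3.3.** *Fix a small $\eta>0$. For every sufficiently large $M$ there is $c>0$ such that $Q(\xi,\cdot)\ge c\gamma_{M\rho}$, on the level of $\xi$, for all small $\rho$ and all $\xi\in S^\eta_\rho$.*

*Proof.* See S1.3.

The next estimate drives both theorems. Define
$$\beta_\varepsilon=\frac{\mu_L|_{S_\varepsilon^\eta}}{w(\varepsilon)},\qquad H(\varepsilon)=\begin{cases}1/Z(\varepsilon),&\kappa<1,\\[2pt] \int_\varepsilon^1d\rho/w(\rho),&\kappa\ge1.\end{cases}$$
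By (5), the mass of $\beta_\varepsilon$ is bounded.

**Proposition 3.1.** *Fix a small $\eta>0$. There is $C$ such that the following holds for all small $\varepsilon$, almost every $L$ with $|L|\le2\varepsilon$, and all $\Lambda\ge1$. Removing mass at most $C/\Lambda$ from $\beta_\varepsilon$ leaves a measure $\beta'_\varepsilon$ such that, for the process started from $\beta'_\varepsilon$, the law of the state just before $T$ is at most $\Lambda H(\varepsilon)\mu_L$.*

*Proof.* See S1.4.

Since $T$ is exponential, this law is $\lambda$ times the expected occupation measure of $[0,T)$.

## 4. Discussion

For centred elliptical targets, the symmetry group determines how many moments SBPS needs and how many bounces a distant start costs. Several questions remain.

- *Off-centre spheres.* Moving the centre can break the symmetry while leaving the flat process unchanged. Our proof uses exact conservation of $L$, and we do not expect the threshold to stay the same.
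- *Other tails.* Is the orbit dimension the threshold for other symmetric families? We have not settled YLR's conjecture for general non-elliptical targets. Nor have we settled explosion when $m=0$, $\nu=1$ and $|x|^{d+1}\pi(x)$ is unbounded.
- *Adaptation.* Our constants are not uniform as eigenvalues merge. Quantifying this would show how closely an adaptive scheme should approach the exact preconditioner.

---

# Supplement

## S1. Proofs of Main Results

We use Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987). We also use the following consequence of the inverse function theorem, which is standard for piecewise deterministic processes (Benaïm et al., 2015; Bierkens, Roberts and Zitt, 2019).

**(SP)** *Suppose a random vector has a density bounded below near $t$, and a $C^1$ map $\Phi$ is a submersion at $t$. Then the image law dominates a multiple of Lebesgue measure near $\Phi(t)$. The multiple and the neighbourhood can be kept fixed under $C^1$-small perturbations of $\Phi$.*

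Fix a unit vector in each eigenspace of $A$, and identify their span with $\mathbb R^k$.

### S1.1. Proof of Lemma 3.1

We combine a maximal-rank argument from control theory (Jakubczyk and Sontag, 1990) with the symplectic structure of billiards (Tabachnikov, 2005).

*Step 1: generic reflections.* Write a regular line as $y=y_0+tu$ with $y_0\perp u$. Put $q_n=y\cdot A^ny$, so that $q_0=t^2+|y_0|^2$. Reflection at time $t$ gives $u'=u-G\nabla U$, where
$$\nabla U=\frac{pAy}{q_1}-\frac{2\nu y}{q_0},\qquad G=\frac{2\dot U}{|\nabla U|^2},\qquad|\nabla U|^2=\frac{p^2q_2}{q_1^2}-\frac{4\nu d}{q_0}.\tag{6}$$
These expressions are rational in $t$, and $\dot U>0$ for large $t$.

Call a regular line *good* if $q_1/q_0$ is not constant on it. We claim that reflecting a regular line gives a good line for all but finitely many $t$.

A reflection cannot make a pair $(y_i,u_i)$ vanish. The other two ways to fail are algebraic conditions on $t$, so it suffices to avoid each at a single $t$. At a zero of $\dot U$ the line is unchanged. This handles the condition $y\wedge u'=0$, and also goodness if the original line is good.

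If the original line is not good, then $a=Ay-(q_1/q_0)y$ is orthogonal to $y$ and $u$. It is not identically zero, because the eigenvalues are distinct. Where $Ga\ne0$, we have $u'\cdot a=-Gp|a|^2/q_1\ne0$. So $q_1/q_0$ has nonzero derivative along the new line, which proves the claim.

*Step 2: some path is submersive.* The form $d(u\cdot dy)$ descends to a symplectic form $\Omega$ on the space of oriented lines. Parametrize a bounce locally by the incoming line $\ell$ and the level $h=U(y)$, and call the outgoing line $\Phi_h\ell$. Since $u'\cdot dy=u\cdot dy-G\,dh$, each $\Phi_h$ is symplectic. Moreover,
$$\Omega(d\Phi_hJ,\ \partial_h\Phi_h\ell)=-\Delta G,\tag{7}$$
where $\Delta$ denotes differentiation along a tangent vector $J$ at $\ell$ with $h$ fixed.

Among all paths from $\xi$, choose one for which the map from bounce levels to the last line has maximal rank. Adding a bounce does not lower the rank, so we may take the last line to be good. Let $V$ be the image of the differential. Suppose $V$ is a proper subspace, and choose $J\neq0$ that is $\Omega$-orthogonal to $V$.

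Continue the path through good lines, transporting $V$ and $J$ by the maps $d\Phi_h$. By maximality, each new vector $\partial_h\Phi_h\ell$ lies in the transported $V$. By (7), we obtain a family $\mathcal F$ of pairs (good line, tangent vector) with this property: for every pair and all large $t$, we have $\Delta G=0$ and the reflected pair is again in $\mathcal F$.

Let $\delta$ denote differentiation along the tangent vector at fixed $t$. Then $\Delta=\delta-(\delta U/\dot U)\partial_t$, so
$$\dot U\,\delta G=\dot G\,\delta U.\tag{8}$$
This is an identity between rational functions, so it also holds for complex $t$.

Take $t=\mathrm i|y_0|$. There $q_0=0$. Also $q_1\ne0$, because real quadratics sharing a nonreal root are proportional. By (6), near this point $G=t/d+q_0G_1$, where $G_1$ is holomorphic in $t$ and smooth in the line. Multiplying (8) by $q_0$ and evaluating gives
$$-2\nu t\,G_1\,\delta q_0=-\nu\,\delta q_0\,(1/d+2tG_1).$$
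Hence $\delta q_0=\delta|y_0|^2=0$ for every pair in $\mathcal F$.

On the reflected line, the bounce point has parameter $t'=y\cdot u'=t-\alpha G$. Thus
$$|y_0'|^2=|y_0|^2+2\alpha Gt-\alpha^2G^2 .$$
Applying $\Delta$ gives $\Delta t=0$, and then $\Delta t'=0$. It follows that $\delta U=\delta q_1=\delta G=0$, and that $\delta y$ at the bounce point is the same on both lines.

We now show by induction that $\delta q_n\equiv0$ throughout $\mathcal F$. This is known for $n=0,1$. If it holds for $n$, differentiating in $t$ gives $\delta(y\cdot A^nu)=0$ on both the incoming and outgoing lines. But
$$y\cdot A^nu'=y\cdot A^nu-G\,(pq_{n+1}/q_1-2\nu q_n/q_0).$$
So $\delta q_{n+1}=0$ for large $t$, and hence for all $t$.

The Vandermonde determinant now gives $y_i\,\delta y_i\equiv0$ for every $i$. By regularity no $y_i(t)$ vanishes identically, so $\delta y\equiv0$. This contradicts $J\ne0$. Therefore $V$ is the whole tangent space. The duration of the last flight supplies the remaining direction, so $\mathcal R(\xi)=\{\xi':\xi\Rightarrow\xi'\}$ is nonempty.

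*Step 3: every regular state is reached.* The set $\mathcal R(\xi)$ is open and stable under continuation of paths. Reversing time and velocities turns submersive paths into submersive paths. So for every regular $\xi'$, the set $\{\xi'':\xi''\Rightarrow\xi'\}$ is also open and nonempty.

Consider BPS without refreshment for the potential $e^{4U/\alpha}$, which is positive and homogeneous of degree four. It has an invariant probability with positive density (Bouchard-Côté et al., 2018). By Step 1, its trajectories from regular states are almost surely paths, so $\mathcal R(\xi)$ is absorbing for it. By invariance, almost no state outside $\mathcal R(\xi)$ can enter $\mathcal R(\xi)$ with positive probability.

Let $\xi'$ be a regular state in the closure of $\mathcal R(\xi)$. Every $\xi''$ with $\xi''\Rightarrow\xi'$ enters $\mathcal R(\xi)$ with positive probability. So some such $\xi''$ lies in $\mathcal R(\xi)$, and then so does $\xi'$. Thus $\mathcal R(\xi)$ is a union of components of the regular set.

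For $j\ge3$ the regular set is connected, since only sets of codimension at least two have been removed. For $j=2$ it has two components, distinguished by the sign of $y\wedge u$. A state with $y=u$ off the axes reflects to one with $y\wedge u'\ne0$. Nearby states of either sign therefore reflect into one component. Mirror symmetry gives passage into the other. ∎

### S1.2. Proof of Lemma 3.2

The generator $\mathcal L_s$ is a smooth vector field plus a bounded operator, so $C^1(K)$ is a core. Observe the flat process, in the clock $dt/r$, at time $0$ and at an exponential time of rate $d$. Call the observations $(r_0,\omega_0)$ and $(r_1,\omega_1)$. For $|s|<d$ put
$$\Pi_sf(\omega)=\mathbb E_\omega[(r_1/r_0)^sf(\omega_1)]=d\,(d-\mathcal L_s)^{-1}f(\omega).$$
Call a finite measure $\sigma$ *$s$-stationary* if $\sigma(\mathcal L_sf)=0$ for all $f\in C^1$, or equivalently if $\sigma\Pi_s=\sigma$. Taking $f=1$ gives
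$$\sigma(\theta\cdot u)=0\quad\text{if }s\ne0.\tag{9}$$

If the lemma fails for some $s$, the Hahn–Banach theorem gives an $s$-stationary probability on $K_0$. Each $\Gamma$-orbit in $K_0$ contains a state of $\mathbb R^k$, unique up to sign changes. Choosing these signs uniformly gives an $s$-stationary probability for the flat process in $\mathbb R^k$. We show that no such probability exists for small $s>0$.

*Decomposition.* The angular states of $\mathbb R^k$ split into $D^\pm=\{u=\pm\theta\}$ and the sets $K_I$ of regular states of the coordinate subspaces $\mathbb R^I$, $|I|\ge2$. The set $D^-$ is absorbing, and so is each $K_I$, by Step 1 of S1.1. The set $D^+$ is left at rate $\alpha$ and never entered. For $0\le s<\alpha$, an $s$-stationary measure therefore does not charge $D^+$, and its restriction to each $K_I$ is $s$-stationary.

On $K_I$, the measure
$$\sigma_I=e^{-U(\theta)}\,d\theta\,du\quad\text{is $s_I$-stationary, where}\quad s_I=1+\alpha-|I|.$$
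To see this, apply the flat generator to $\varphi(\log r)r^{s_I}f(\omega)$, with $\varphi$ compactly supported, and integrate against $e^{-U}dy\,du$.

It follows that every $\Pi_s$ preserves absolute continuity on $K_I$. Also, by Lemma 3.1 and (SP), the absolutely continuous part of any nonzero $s$-stationary measure on $K_I$ has an almost everywhere positive density.

*Claim.* If $\sigma_0$ and $\sigma$ are nonzero measures on $K_I$ that are respectively $0$-stationary and $s$-stationary, with $s\ne0$, then
$$s\,\sigma_0(\theta\cdot u)<0.\tag{10}$$

The absolutely continuous part of $\sigma_0$ is subinvariant for the Markov kernel $\Pi_0$, and hence invariant. The singular part is then invariant too, and so must vanish. Normalize $\sigma_0$, and let $h\sigma_0$ be the absolutely continuous part of $\sigma$. Then $h>0$ and $(h\sigma_0)\Pi_s\le h\sigma_0$.

With $\omega_0\sim\sigma_0$, the variable
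$$Y=(r_1/r_0)^s\,h(\omega_0)/h(\omega_1)$$
has mean at most one. It is not constant, because the law of $(r_1/r_0,\omega_1)$ given $\omega_0$ has an absolutely continuous component. Thus $\mathbb E\log Y<0$.

The variable $\log h(\omega_0)-\log h(\omega_1)$ has integrable positive part and is a difference of identically distributed variables. Truncating $\log h$ shows that its mean is zero. Finally, $\mathbb E\log(r_1/r_0)=\sigma_0(\theta\cdot u)/d$. This proves (10).

*Conclusion.* Let $0<s<\alpha$, and suppose $\sigma\ne0$ is $s$-stationary on $K_I$.

If $s_I=0$, then (10) with $\sigma_0=\sigma_I$ contradicts $\sigma_I(\theta\cdot u)=0$.

If $s_I<0$, let $h\sigma_I$ be the absolutely continuous part of $\sigma$, and choose $a\in(0,1)$ with $as+(1-a)s_I=0$. By Hölder's inequality, the finite measure $\sigma_0=h^a\sigma_I$ satisfies $\sigma_0\Pi_0\le\sigma_0$. It is therefore $0$-stationary. Applying (10) with $s$ and with $s_I$ gives opposite signs, a contradiction.

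Every $s$-stationary probability is thus carried by the compact set
$$K'=D^+\cup D^-\cup\bigcup_{s_I>0}K_I .$$
On the other hand, (10) with $\sigma=\sigma_I$, together with $\theta\cdot u=-1$ on $D^-$, shows that
$$\sigma_0(\theta\cdot u)<0\quad\text{for every $0$-stationary probability $\sigma_0$ on }K'.\tag{11}$$
If $s$-stationary probabilities existed along a sequence $s\downarrow0$, a weak limit would be $0$-stationary on $K'$. By (9), it would violate (11). ∎

### S1.3. Proof of Lemma 3.3

Start from $\xi\in S_\rho^\eta$ and follow the geodesic until $r=2M\rho$. It stays at distance at least $c\rho$ from $N$, so the integrated rates of bounces and rings are bounded. On the stretch $M\rho\le r\le2M\rho$, the angular state is within $O(1/M)+o(1)$ of $(u,u)$ as $\rho\to0$. For large $M$, the bounce rate there is therefore at least $\alpha/(2r)$.

For large $M$ we also have $W\le1/2$ on $B_{M\rho}$, since $|L|\le2\rho$. So $\gamma_{M\rho}$ has a bounded density in the variables $(r/(M\rho),\bar\theta,e)\in[1,2]\times\mathcal B$. It suffices to bound the law of these variables below by a multiple of Lebesgue measure on that set.

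If $k=1$, a first ring during the stretch, with no earlier bounce, gives this bound.

If $k\ge2$, let $\mathcal K$ consist of the reflections of the states $(a,a)$, where $a\in\mathbb S^{k-1}$ and $\min_i|a_i|\ge\eta$. No such $a$ is an eigenvector, so $\mathcal K$ is a compact set of regular states. Lemma 3.1 joins each point of $[1,2]\times\mathcal K$ to each point of $[1,2]\times\mathcal B$ by a submersive path.

Use the same durations, multiplied by $M\rho$, for the spherical process started at a nearby angular state in $K$. By (FL), the resulting map into $(r/(M\rho),\bar\theta,e)$ is $C^1$-close to the flat one, and the rescaled durations have a density bounded below. By (SP) and compactness, the required bound holds from every state of $S_{M\rho}$ whose angle lies in a fixed neighbourhood of $\Gamma\mathcal K$. This neighbourhood does not depend on $M$.

For large $M$, a first bounce during the stretch produces such a state. With probability bounded below, this bounce occurs and precedes the first ring. ∎

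### S1.4. Proof of Proposition 3.1

We compare a Green function with the resistance of a chain of boxes. The use of the symmetrized energy for a nonreversible chain is in the spirit of Gaudillière and Landim (2014).

*The chain.* Take $M\ge2$ from Lemma 3.3 and put $\rho_i=M^i\varepsilon$. We first choose $n\ge1$, with $\rho_n$ in the range of that lemma, such that
$$\sum_{i=0}^n\frac{\rho_i}{w(\rho_i)}+\Big(\sum_{i=1}^nw(\rho_i)\Big)^{-1}\le CH(\varepsilon).\tag{12}$$

- If $\kappa<0$, take $n=1$ and use $Z\asymp w$.
- If $Z(0)<\infty$, take $n$ as large as possible. The second term is bounded. The first is bounded when $\kappa<1$, and comparable to $H$ when $\kappa\ge1$.
- If $\kappa=0$ and $Z(0)=\infty$, take the largest $n$ with $Z(\rho_n)\ge Z(\varepsilon)/2$. Since $Z$ is slowly varying, $\rho_n\to0$ and $\sum_{i=1}^n w(\rho_i)\ge cZ(\varepsilon)$. The first sum is at most $C\rho_n/w(\rho_n)\le C/Z(\rho_n)$, because $\rho Z(\rho)/w(\rho)\to0$.

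*The Green function.* Realize $T$ by declaring each ring to be the refreshment with probability $\lambda/b$. Let $Q^*$ be the adjoint of $Q$ in $L^2(\tilde\mu_L)$, which is a Markov operator. Put $g_0=d\beta_\varepsilon/d\tilde\mu_L$. Since $\lambda/b$ is bounded below on the level, the equation
$$g=g_0+(1-\lambda/b)\,Q^*g$$
has a unique bounded solution, and it is nonnegative. The law just before $T$ is $\lambda(Q^*g)\mu_L$, and its mass is that of $\beta_\varepsilon$.

Put $a_i=\gamma_{\rho_i}(g)$. Outside $S_\varepsilon$ we have $g\le Q^*g$. Hence $\sum_{i=1}^nw(\rho_i)a_i\le C$, and (12) gives $\min_ia_i\le CH$.

Invariance of $\tilde\mu_L$ gives
$$\frac12\iint(g(\xi)-g(\xi'))^2\,\tilde\mu_L(d\xi)Q(\xi,d\xi')=\int g\,(g-Q^*g)\,d\tilde\mu_L\le\beta_\varepsilon(g).$$
By Lemma 3.3 and Jensen's inequality, the left side is at least
$$c\,\frac{w(\varepsilon)}\varepsilon\int(g-a_1)^2\,d\beta_\varepsilon+c\sum_{i=1}^{n-1}\frac{w(\rho_i)}{\rho_i}(a_i-a_{i+1})^2 .$$
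The Cauchy–Schwarz inequality and (12) now yield $\beta_\varepsilon(g)\le CH+C\sqrt{H\beta_\varepsilon(g)}$. Therefore $\beta_\varepsilon(g)\le CH$.

*A pointwise bound.* Let $S'=\{g\le\Lambda H/\lambda\}$ and $\beta'_\varepsilon=\beta_\varepsilon|_{S'}$. By Markov's inequality, the removed mass is at most $C/\Lambda$.

Let $g'$ solve the same equation with source $g_0\mathbf 1_{S'}$. On $S'$ we have $g'\le g\le\Lambda H/\lambda$. Outside $S'$ we have $g'\le(1-\inf\lambda/b)\|g'\|_\infty$. Hence $\|g'\|_\infty\le\Lambda H/\lambda$, and so $\lambda Q^*g'\le\Lambda H$. ∎

### S1.5. Proof of Theorem 2.1

*An estimate for $\kappa\ge1$.* Take $s<1$ and $f$ from Lemma 3.2. Let $F=r^sf(\omega)$ near $N$, cut off smoothly away from $N$. The continuous function $|L|/\sin r$ on $K$ vanishes exactly on $K_0$. By (FL), the generator $\mathcal A$ of SBPS without refreshment therefore satisfies
$$\mathcal AF\ge c\,r^{s-1}-C-C\,r^{s-1}\mathbf 1_{r\le C|L|}.\tag{13}$$
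Apply Dynkin's formula up to $T$, starting from $\beta'_\varepsilon$. Proposition 3.1 and (5) give
$$\mathbb E\int_0^Tr_t^{s-1}\,dt\le C+C\Lambda H(\varepsilon)\,\varepsilon^{s-1}w(\varepsilon)\le C\Lambda,\tag{14}$$
because $H(\varepsilon)w(\varepsilon)=\varepsilon^{1+o(1)}$.

*Sufficiency: leaving the pole.* Suppose the moment is finite, so that $Z(0)<\infty$ by (4). For fixed $\Lambda$ and initial measure $\beta'_\varepsilon$, the mass of $\{r_T<\delta\}$ tends to zero with $\delta$, uniformly in $\varepsilon$ and $L$. Indeed, for $\kappa\ge1$ it is at most $C\Lambda\delta^{1-s}$, by (14). For $\kappa<1$ it is at most $C\Lambda(Z(0)-Z(2\delta))$, by Proposition 3.1 and (5).

Now start at a position with all $z^{(i)}\neq0$ and small $r=\rho$, with uniform velocity. The coordinates $L_i$ with $d_i\ge2$ have a joint density, so the exceptional levels are avoided. For a small fixed $\eta$, the state lies in $S^\eta_\rho$ with probability at least $1/2$.

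Put $\varepsilon=M\rho$. By Lemma 3.3, the law at the first ring, on the event that this ring is not $T$, dominates $c\gamma_\varepsilon$. Also $\gamma_\varepsilon\le C\beta_\varepsilon$. Choose $\Lambda$ so that Proposition 3.1 removes at most half of $\gamma_\varepsilon$, and then choose $\delta$ small. We obtain
$$\mathbb P(r_T\ge\delta)\ge c .$$
After decreasing $\delta$ and $c$, this also holds when $\rho$ is not small, because the speed is one.

Start from any state of $E$. After the first refreshment, almost surely no pair $(z^{(i)},v^{(i)})$ vanishes. Flights and bounces preserve this property, so each $z^{(i)}$ vanishes only at isolated times. The preceding bound therefore applies from the second refreshment. Hence there is $t_0$ such that every state of $E$ reaches $\{r\ge\delta\}$ by time $t_0$ with probability bounded below.

*Sufficiency: minorization.* Fix a state $\xi_*$ at the South Pole and a large $t_1$. Take any state with $r\ge\delta$ and any $t\in[t_1,t_1+t_0]$. Join it to $\xi_*$ by a broken geodesic of length $t$ in $\{r>\delta/2\}$, whose last three legs are short and meet at right angles.

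Realize the corners by refreshments. The position at the last corner is a submersive function of the preceding refreshment time and velocity, and the last velocity is free. The bounce rate is bounded near this curve. By (SP) and compactness, all these transition laws dominate one nonzero measure near $\xi_*$.

By the strong Markov property, $P_{t_0+t_1}$ satisfies Doeblin's condition on $E$. This proves uniform ergodicity.

*Reduction to levels.* The following observation holds whether or not $Z(0)$ is finite. By (3), $\mu(\cdot\mid S_\varepsilon)$ is at most a constant times a mixture of the measures $\mu_L|_{S_\varepsilon}/w(\varepsilon)$ with $|L|\le2\varepsilon$. Under $\mu(\cdot\mid S_\varepsilon)$, the angle $\omega$ has a bounded density. So the states outside $S^\eta_\varepsilon$, and those with $|L|<\eta\varepsilon$, have small probability when $\eta$ is small. Choosing first $\eta$ and then $\Lambda$ gives:

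**(R)** *Apart from arbitrarily small mass, uniformly in small $\varepsilon$, the law $\mu(\cdot\mid S_\varepsilon)$ is at most a constant times a mixture of the measures $\beta'_\varepsilon$ with $\eta\varepsilon\le|L|\le2\varepsilon$.*

*Necessity.* Suppose $Z(0)=\infty$, so that $\kappa\le0$. For a $\Gamma$-invariant function $0\le g\le1$ of position, put $\mathcal Pg(z)=\mathbb E_z\,g(z_T)$, with uniform initial velocity. We claim that
$$\langle g\rangle_\varepsilon\to0\quad\Longrightarrow\quad\langle\mathcal Pg\rangle_\varepsilon\to0\qquad(\varepsilon\to0).\tag{15}$$
On the levels in (R), we have $r\ge\eta\varepsilon$. Summing (5) over dyadic scales gives
$$\mu_L(g)\le C+C\sum_{\eta\varepsilon/2\le\rho\le1/2}w(\rho)\langle g\rangle_\rho^{1/2}=o(Z(\varepsilon)).$$
Here we used $Z(\varepsilon)\to\infty$ and $Z(\eta\varepsilon)=O(Z(\varepsilon))$. By Proposition 3.1, each $\beta'_\varepsilon$ contributes at most $\Lambda\mu_L(g)/Z(\varepsilon)=o(1)$. Now (R) proves (15).

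Fix $\delta>0$, start from $\mu(\cdot\mid S_\varepsilon)$, and iterate (15) from $g=\mathbf 1_{r\ge\delta}$. For each $n$, the probability that $r\ge\delta$ at the $n$-th refreshment tends to zero.

If $r_t\ge2\delta$, then with probability $1-e^{-\lambda\delta}$ a refreshment follows within time $\delta$, at a point with $r\ge\delta$. The number of refreshments by time $t+\delta$ has a fixed Poisson law. Hence $\mathbb P(r_t\ge2\delta)\to0$ as $\varepsilon\to0$. Since $\mu(r\ge2\delta)\to1$ as $\delta\to0$, the essential supremum of the total variation distance is one. ∎

### S1.6. Proof of Theorem 2.2

The initial law is a mixture of the laws $\mu(\cdot\mid S_\varepsilon)$, under which $|X_0|\asymp1/\varepsilon$. By (R), it suffices to prove uniform bounds from $\beta'_\varepsilon$, with $\eta\varepsilon\le|L|\le2\varepsilon$ and with $\eta,\Lambda$ fixed. Put $\tau=\int_0^Tdt/r_t$.

*Upper bound.* The bounce rate is at most $C/r$, so $\mathbb E\mathcal N\le C\,\mathbb E\tau$.

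- If $\kappa\le0$, the bound $r\ge\eta\varepsilon$ gives $\mathbb E\tau\le C/\varepsilon$.
- If $0<\kappa<1$, Proposition 3.1 and (5) give $\mathbb E\tau\le C\mu_L(1/r)\le\varepsilon^{\kappa-1+o(1)}$.
- If $\kappa\ge1$, then (14) and $r\ge\eta\varepsilon$ give $\mathbb E\tau\le C_s\varepsilon^{-s}$ for every small $s>0$.

Markov's inequality gives the upper bound. This completes the proof when $\kappa\ge1$.

*Lower bound for $\kappa<1$.* We have $\beta_\varepsilon\le(2\varepsilon/w(\varepsilon))\tilde\mu_L$, and $Q$ preserves $\tilde\mu_L$. The event that $T$ is among the first $n$ rings therefore has mass at most
$$n\,\frac{2\varepsilon}{w(\varepsilon)}\,\tilde\mu_L(\lambda/b)\le Cn\,\frac{\varepsilon Z(\varepsilon)}{w(\varepsilon)}=n\,\varepsilon^{\chi+o(1)}.$$
Given the trajectory and $T$, the number of rings before $T$ is Poisson with mean $\tau$. Thus $\tau\ge\varepsilon^{-\chi+o(1)}$ in probability.

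Each flight lies on a great circle at distance at least $|L|\ge\eta\varepsilon$ from $N$. It therefore contributes at most $C(1+T)\log(1/\varepsilon)$ to $\tau$. There are $1+\mathcal N$ flights, so $1+\mathcal N\ge\varepsilon^{-\chi+o(1)}$ in probability. ∎

### S1.7. Proof of Proposition 2.1

Here $K_0=K$. We use the notation of S1.2 with $I=\{1,\dots,d\}$, so that $s_I=1-\nu$.

*Part 1.* Take $F=r^sf$ from Lemma 3.2. Refreshment contributes only $O(r^s)$ to its drift, so by (FL) the drift is bounded below by a positive constant in a small cap. Since $F$ is bounded, the exit time from the cap has bounded mean on $E$. The minorization in S1.5 then gives Doeblin's condition. It remains to prove $\mu(E)=1$.

Start from $\mu$. Let $\varphi\ge0$ be smooth, supported in $(-2,-1)$, with integral one. Define
$$\sigma_n(f)=\frac1n\,\mathbb E\int_0^{\zeta\wedge1}\varphi\Big(\frac{\log r_t}n\Big)f(\omega_t)\,\frac{dt}{r_t}.$$
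The hypothesis gives $\nu\ge1$, and $\mu P_t\le\mu\le C\,dr\,\sigma_I$ near $N$. Thus $\sigma_n\le C\sigma_I$. Let $\sigma$ be a weak subsequential limit.

Dynkin's formula for $n^{-1}\varphi(n^{-1}\log r)f(\omega)$, together with (FL), gives $\sigma_n(\mathcal L_0f)\to0$. So $\sigma$ is a $0$-stationary measure on $K_I$. Since $\dot r=\theta\cdot u$, direct integration gives
$$\sigma(\theta\cdot u)=-\mathbb P_\mu(\zeta\le1).$$

If $\nu>1$, then (10) gives $\sigma(\theta\cdot u)\ge0$. If $\nu=1$, then $\sigma_I$ is itself $0$-stationary. There is only one such probability on $K_I$: the positive and negative parts of a difference would be mutually singular stationary measures, both with positive densities. So $\sigma$ is a multiple of $\sigma_I$, and $\sigma(\theta\cdot u)=0$.

In both cases $\mathbb P_\mu(\zeta\le1)=0$. Hence $\mu P_1=\mu$, and iterating gives $\mu(E)=1$.

*Part 2.* Now every exponent $s_{I'}$, $I'\subset I$, is positive, so (11) holds with $K'=K$. The Hahn–Banach theorem gives $f\in C^1(K)$ with $\mathcal L_0f+\theta\cdot u<0$. Consequently,
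$$\mathcal L_se^{sf}=s(\mathcal L_0f+\theta\cdot u)+O(s^2)<0$$
for small $s>0$. By (FL), the positive function $r^se^{sf}$ has drift at most $-c$ in a cap $\{0<r<\delta\}$. The process leaves this punctured cap in finite time. By optional stopping, it leaves through $r=\delta$ with probability at most $C(r_0/\delta)^s$. This is at most $1/2$ when the initial distance $r_0$ is small. ∎
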